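# The topology of the set of near-optimal controls of a jump diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all ε-optimal open-loop controls of a jump diffusion, endowed with Ekeland's metric. The data are Lipschitz in the state and of linear growth. The control may enter the drift, the diffusion and the jumps, and no convexity is assumed. If the filtration carries a Brownian motion or infinitely many jumps, this set is contractible for every ε > 0, and every local minimizer of the cost is global. If it carries only jumps, at a finite rate λ ≥ 1, the set has the homotopy type of a sublevel set of a deterministic problem, and every finite polyhedron occurs. It is nevertheless contractible when ε > Cλ^{-1/2}, and when ε > C/λ for time-homogeneous data with Lipschitz derivatives. Examples show that both orders are sharp.

*Keywords:* Diffusion with jumps; Near-optimal control; Ekeland's metric; Contractibility; Local minimizer

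## 1. Introduction

Let $B$ be a $q$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure on $(0,\infty)\times E$, $E=\mathbb R^l\setminus\{0\}$, with Lévy measure $\nu$ and compensated measure $\tilde N$. Denote by $(\mathcal F_t)$ their completed natural filtration, and put $\lambda=\nu(E)$. We allow $q=0$. We call the noise *rich* if $q\ge1$ or $\lambda=\infty$, and *compound Poisson* if $q=0$ and $0<\lambda<\infty$. The state equation and the cost are

$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dB_t+\int_E r(t,x_{t-},u_t,e)\,\tilde N(dt,de),\qquad x_0=a, \tag{1.1}$$

$$J(u)=\mathbb E\,\Phi(u),\qquad \Phi(u)=\int_0^T f(t,x_t,u_t)\,dt+g(x_T). \tag{1.2}$$

Zhou [2] gave conditions for near-optimality of controlled diffusions, and Chighoub and Mezerdi [1] considered jump diffusions. Both apply Ekeland's principle [3] in the metric $(\mathbb P\otimes dt)\{u\neq v\}$, and both need concavity to pass from a local condition back to near-optimality. The necessary condition in [1] relies on the maximum principle of Tang and Li [4], which Ma, Meng and Tang [5] have recently corrected for controlled jumps. We use none of these conditions.

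One motivation in [1] is that near-optimal controls are plentiful, so that a convenient one can be chosen. This suggests looking at the whole set. Can any two ε-optimal controls be deformed into each other through ε-optimal controls? Can the set have holes? Can a descent in Ekeland's metric be trapped far from the optimum?

Under Lipschitz assumptions, the answers are governed by the filtration.

* For rich noise, which includes the setting of [1], the set is contractible for every $\varepsilon>0$. The local slope of $J$ bounds $J-\inf J$, without concavity.
* For compound Poisson noise, the same holds up to a defect $C(1+m)/\lambda$, where $m\le C\sqrt\lambda$ measures the compensator of the jumps. This order is sharp.
* For compound Poisson noise and every $\varepsilon>0$, the homotopy type is determined by the controls used before the first jump. For time-homogeneous data with Lipschitz derivatives, the threshold for contractibility improves to $C/\lambda$, which is again sharp.

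The closest results we know concern feedback policies in special models. They include connectedness of superlevel sets for finite Markov decision processes [6], connectivity of the set of stabilizing LQG controllers [7], and global convergence of policy gradient flows under nondegeneracy and concavity assumptions [8]. We know of no earlier result on the homotopy type of the near-optimal set of (1.1)–(1.2).

Several ideas are borrowed. Continuous cutting and pasting of measurable functions comes from the theory of decomposable sets [9,10]. That theory does not apply directly, because the state remembers earlier controls. Using the initial Brownian increments as a randomizing device is familiar from comparisons of weak and strong formulations; see [11]. The deterministic problem between jumps is that of Davis [13], and our defect is analogous to the duality gap estimate of Aubin and Ekeland [12]. For compound Poisson noise, the main device is to alternate rapidly between two controls and to keep the one that is in force at the first jump.

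Section 2 contains the assumptions. Section 3 proves contractibility, and Section 4 describes the compound Poisson case below the threshold. Section 5 gives the examples.

## 2. Assumptions and problem formulation

*Notation.* Norms are Euclidean, and $\{s\}$ is the fractional part of $s$. The control domain $U$ is a nonempty Borel subset of a Euclidean space. The set $\mathcal U$ consists of the predictable $U$-valued processes on $[0,T]$, identified when equal $\mathbb P\otimes dt$-a.e. It carries the metric

$$d(u,v)=\mathbb E\int_0^T\varrho(u_t,v_t)\,dt .$$

Here $\varrho(u,v)=1_{\{u\ne v\}}$, which gives Ekeland's metric. If the data are continuous in $u$, all our results also hold for $\varrho(u,v)=1\wedge|u-v|$. For bounded $U$ this choice gives the $L^p$ topology, $1\le p<\infty$.

The following assumption is made throughout.

**(H1)** The data are Borel. There are $M\ge1$ and $\ell:E\to[0,M]$ with $\int_E\ell^2d\nu\le M^2$ such that, for $h=b,\sigma,f,g$,

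$$|h(t,x,u)-h(t,x',u)|\le M|x-x'|,\qquad |h(t,x,u)|\le M(1+|x|),$$

and $r(\cdot,e)$ satisfies the same inequalities with $\ell(e)$ in place of $M$.

When $\nu(E)<\infty$, the assumptions of [1] imply (H1). The letter $C$ denotes constants that depend only on $M$, $T$ and $a$. In particular they do not depend on $\lambda$.

**Definition 2.1.** Let $J^*=\inf_{\mathcal U}J$. The near-optimal sets are

$$\mathcal U_\varepsilon=\{u:J(u)<J^*+\varepsilon\},\qquad \mathcal U_\varepsilon^+=\{u:J(u)\le J^*+\varepsilon\}.$$

The local slope of $J$ at $u$ is

$$|\nabla J|(u)=\limsup_{v\to u}\frac{(J(u)-J(v))^+}{d(u,v)}.$$

**Lemma 2.2.**

(i) $\mathbb E\sup_t|x^u_t|^2\le C$, and $\mathbb E|x^u_\delta-a|\le C\sqrt\delta$ for $\delta\le T$.

(ii) The map $\Phi:\mathcal U\to L^1(\Omega)$ is continuous.

(iii) Let $S\le T$ be a stopping time and $A\in\mathcal F_S$. If $u=v$ on $(S,T]$ when $A$ occurs, then on $A$

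$$\mathbb E\big[|\Phi(u)-\Phi(v)|\,\big|\,\mathcal F_S\big]\le C|x^u_S-x^v_S|+\int_0^S|f(t,x^u_t,u_t)-f(t,x^v_t,v_t)|\,dt .$$

**Proof.** Parts (i) and (iii) follow from the Doob and Gronwall inequalities. In (iii) they are applied to $1_A(x^u-x^v)$ after time $S$.

The same inequalities bound $\mathbb E\sup_t|x^u_t-x^v_t|^2$ by $C$ times the sum of the squared $L^2$ norms of $h(t,x^u_t,u_t)-h(t,x^u_t,v_t)$, for $h=b,\sigma,r$. These norms tend to zero as $v\to u$, by dominated convergence in measure. The running cost is treated likewise, and (ii) follows. □

Suppose now that the noise is compound Poisson. Let $\tau$ be the first jump time and $S=\tau\wedge T$. Since $\{\tau>t\}$ is an atom of $\mathcal F_t$, every control $u$ agrees on $[0,S]$ with a deterministic Borel function, which we denote by $\pi u$. Before $\tau$, the state is the solution $y$ of

$$\dot y_t=b(t,y_t,w_t)-\bar r(t,y_t,w_t),\qquad y_0=a,\qquad w=\pi u,\qquad \bar r=\int_E r\,d\nu. \tag{2.1}$$

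Let $m$ be the least constant such that $|\bar r|\le m(1+|x|)$ and $\bar r$ is $m$-Lipschitz in $x$. Then $m\le\int\ell\,d\nu\le M\sqrt\lambda$. With $k=M+m$ we have

$$1+|y_t|\le(1+|a|)e^{kt},\qquad \mathbb E[Se^{2kS}]\le C/\lambda. \tag{2.2}$$

The first bound is Gronwall's lemma. For the second, if $\lambda\ge4k$, the expectation is at most $\mathbb E[\tau e^{\lambda\tau/2}]=4/\lambda$. Otherwise $\lambda<4M(1+\sqrt\lambda)$, so $k\le C$, and we use $\mathbb ES\le1/\lambda$.

## 3. Contractibility of the near-optimal set

Our first main result says that $J$ is almost affine along a continuous family of paths.

**Theorem 3.1.** *Assume (H1). Let $\Delta=0$ if the noise is rich, and $\Delta=C_0(1+m)/\lambda$ if it is compound Poisson, where $C_0$ is a suitable constant depending only on $M,T,a$.*

*(a) For every $\eta>0$ there is a continuous map $\Theta:\mathcal U\times\mathcal U\times[0,1]\to\mathcal U$ with $\Theta(u,v,0)=u$ and $\Theta(u,v,1)=v$, such that*

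$$|J(\Theta(u,v,\theta))-(1-\theta)J(u)-\theta J(v)|\le(\Delta+\eta)\,\theta(1-\theta), \tag{3.1}$$

$$|d(u,\Theta(u,v,\theta))-\theta\, d(u,v)|\le\eta\,\theta(1-\theta). \tag{3.2}$$

*(b) For every $\varepsilon>\Delta$, the sets $\mathcal U_\varepsilon$ and $\mathcal U^+_\varepsilon$ are contractible.*

*(c) For all $u\neq v$,*

$$J(u)-J(v)\le\Delta+|\nabla J|(u)\,d(u,v).$$

*In particular $J(u)\le J^*+\Delta+T|\nabla J|(u)$, and every local minimizer belongs to $\mathcal U_\Delta^+$.*

The proof rests on two lemmas.

**Lemma 3.2.** *There are random variables $\zeta^\delta$, $0<\delta\le T$, with atomless laws on $[0,1]$ and continuous in probability in $\delta$, such that for every $\xi_0\in L^1$*

$$\sup_{0\le\theta\le1}\big|\mathbb E[\xi 1_{\{\zeta^\delta<\theta\}}]-\theta\,\mathbb E\xi\big|\longrightarrow0\quad\text{as }\delta\to0\text{ and }\xi\to\xi_0\text{ in }L^1. \tag{3.3}$$

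*For rich noise, $\zeta^\delta$ is $\mathcal F_\delta$-measurable. For compound Poisson noise, $\zeta^\delta=\{\tau/\delta\}$.*

**Proof.** The left side of (3.3) is a seminorm in $\xi$, bounded by $\mathbb E|\xi|$. So we may fix $\xi$.

Let the noise be rich. Put $Y=B^1$ if $q\ge1$, and $Y_t=\int_0^t\int_E(1\wedge|e|^2)\,N(ds,de)$ otherwise. A Lévy process with a Gaussian part or an infinite Lévy measure has atomless laws at positive times [14, Theorem 27.4]. Thus the distribution function $F_\delta$ of $Y_\delta$ is continuous, and $\zeta^\delta=F_\delta(Y_\delta)$ is uniform on $[0,1]$.

As $\delta'\to\delta$, we have $Y_{\delta'}\to Y_\delta$ in probability. Hence $F_{\delta'}\to F_\delta$ uniformly, and $\zeta^{\delta'}\to\zeta^\delta$ in probability. The left side of (3.3) is at most $\mathbb E|\mathbb E[\xi|\mathcal F_\delta]-\mathbb E\xi|$. This tends to zero by backward martingale convergence and Blumenthal's zero-one law.

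For compound Poisson noise, continuity and absence of atoms are clear. To obtain (3.3), apply Lemma A.2 to $h(t)=\lambda e^{-\lambda t}\,\mathbb E[\xi|\tau=t]$. □

Define a predictable process $\chi^\delta$ by

$$\chi^\delta_t=\frac t\delta1_{\{t\le\delta\}}+\zeta^\delta1_{\{t>\delta\}}\quad\text{(rich)},\qquad \chi_t^\delta=\Big\{\frac{t\wedge\tau}{\delta}\Big\}\quad\text{(compound Poisson)}.$$

Let $u\oplus_{\theta,\delta}v$ be the control equal to $v_t$ where $\chi^\delta_t<\theta$, and to $u_t$ elsewhere. Under $\mathbb P\otimes dt$, the law of $\chi^\delta$ is atomless, and $\chi^\delta$ is continuous in measure in $\delta$. Hence $u\oplus_{\theta,\delta}v$ is jointly continuous in $(u,v,\theta,\delta)$. It equals $u$ for $\theta=0$ and $v$ for $\theta=1$, and

$$d(u,u\oplus_{\theta,\delta}v)+d(u\oplus_{\theta,\delta}v,v)=d(u,v). \tag{3.4}$$

**Lemma 3.3.** *Fix $u_0,v_0\in\mathcal U$. As $(u,v,\delta)\to(u_0,v_0,0)$, uniformly in $\theta\in[0,1]$,*

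$$|J(u\oplus_{\theta,\delta}v)-(1-\theta)J(u)-\theta J(v)|\le\Delta\,\theta(1-\theta)+o(1), \tag{3.5}$$

$$d(u,u\oplus_{\theta,\delta}v)=\theta\, d(u,v)+o(1). \tag{3.6}$$

**Proof.** Write $u^\theta=u\oplus_{\theta,\delta}v$ and $A=\{\zeta^\delta<\theta\}$. By Lemma 2.2(ii) and (3.3),

$$\mathbb E[1_{A^c}\Phi(u)+1_A\Phi(v)]=(1-\theta)J(u)+\theta J(v)+o(1). \tag{3.7}$$

For (3.5) it therefore suffices to estimate

$$D=\mathbb E\big[1_{A^c}|\Phi(u^\theta)-\Phi(u)|+1_A|\Phi(u^\theta)-\Phi(v)|\big].$$

*Rich noise.* After time $\delta$, the control $u^\theta$ equals $u$ on $A^c$ and $v$ on $A$. Lemma 2.2(i) and (iii) give $D\le C\sqrt\delta$. Moreover

$$d(u,u^\theta)=\mathbb E\Big[1_A\int_0^T\varrho(u_t,v_t)\,dt\Big]+O(\delta),$$

so (3.6) follows from (3.3).

*Compound Poisson noise.* Let $y$ and $y^\theta$ solve (2.1) with the controls $w=\pi u$ and $w^\theta=\pi u^\theta$. These controls differ only where $\{s/\delta\}<\theta$, and this set meets $[0,t]$ in measure at most $\theta t+\delta$. By (2.2) and Gronwall's lemma,

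$$|y^\theta_t-y_t|\le\int_0^te^{k(t-s)}\,2k(1+|y_s|)\,1_{\{\{s/\delta\}<\theta\}}\,ds\le Cke^{kt}(\theta t+\delta).$$

By (H1), the last bound also holds for $\int_0^t|f(s,y^\theta_s,w^\theta_s)-f(s,y_s,w_s)|\,ds$.

On $A^c\cap\{\tau\le T\}$ we have $u^\theta=u$ on the closed interval $[\tau,T]$. In particular both systems use the same control value at the first jump. Consequently

$$|x^{u^\theta}_\tau-x^u_\tau|\le(1+M)|y^\theta_\tau-y_\tau|.$$

We apply Lemma 2.2(iii) on $A^c\cap\{\tau\le T\}$, and use the Lipschitz continuity of $g$ on $A^c\cap\{\tau>T\}$. This gives

$$\mathbb E[1_{A^c}|\Phi(u^\theta)-\Phi(u)|]\le Ck\,\mathbb E[1_{A^c}e^{kS}(\theta S+\delta)].$$

Comparing $u^\theta$ with $v$ on $A$ gives the same bound with $A$ and $1-\theta$ in place of $A^c$ and $\theta$. By (3.3) with $\xi=Se^{kS}$, and then (2.2),

$$D\le2Ck\,\theta(1-\theta)\,\mathbb E[Se^{kS}]+o(1)\le C_0\frac{1+m}{\lambda}\,\theta(1-\theta)+o(1).$$

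This defines $C_0$ and proves (3.5). Finally,

$$d(u,u^\theta)=\int_0^Te^{-\lambda t}\varrho((\pi u)_t,(\pi v)_t)\,1_{\{\{t/\delta\}<\theta\}}\,dt+\mathbb E\Big[1_A\int_S^T\varrho(u_t,v_t)\,dt\Big].$$

Lemma A.2 and (3.3) yield (3.6). □

**Proof of Theorem 3.1.** (a) The function $\theta(1-\theta)$ is locally bounded away from zero on $(0,1)$. By Lemma 3.3, every point of $\mathcal U\times\mathcal U\times(0,1)$ has a neighbourhood on which $u\oplus_{\theta,\delta}v$ satisfies (3.1) and (3.2) for all small $\delta$.

Lemma A.1 provides a continuous $\delta(u,v,\theta)>0$ for which both inequalities hold. Put $\Theta(u,v,\theta)=u\oplus_{\theta,\delta(u,v,\theta)}v$ for $0<\theta<1$, and give $\Theta$ the values $u$ and $v$ at the endpoints. By (3.2) and (3.4),

$$d(u,\Theta)\le(T+\eta)\theta,\qquad d(\Theta,v)\le(T+\eta)(1-\theta).$$

Hence $\Theta$ is also continuous at $\theta=0$ and $\theta=1$.

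(b) Choose $\eta$ with $\Delta+2\eta<\varepsilon$, and fix $v\in\mathcal U_\eta$. By (3.1),

$$J(\Theta(u,v,\theta))-J^*\le(1-\theta)(J(u)-J^*)+\theta(\Delta+2\eta).$$

So $\Theta(\cdot,v,\cdot)$ contracts each of the two sets to $v$, within that set.

(c) Take $\eta<d(u,v)$ and $0<\theta<1$. Then

$$0<d(u,\Theta)\le\theta(d(u,v)+\eta),\qquad J(u)-J(\Theta)\ge\theta(J(u)-J(v)-\Delta-\eta).$$

Let $\theta\to0$ and then $\eta\to0$. The last assertions follow from $d\le T$. □

**Remark 3.4.** For rich noise, (c) shows that $|\nabla J|(u)$ is the least $\kappa\geq0$ for which $u$ minimizes $J+\kappa\,d(u,\cdot)$ over all of $\mathcal U$. The inequality delivered by Ekeland's principle is thus equivalent to its infinitesimal form, as it is for a convex function.

In the metric $d$, an arbitrary change of the control on a rare event is a small step. The absence of holes does not depend on this feature. Consider the pathwise metric

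$$d_\infty(u,v)=\operatorname*{ess\,sup}_\omega\int_0^T\varrho(u_t,v_t)\,dt .$$

**Corollary 3.5.** *If $\varepsilon>\Delta$, every compact subset $K$ of $(\mathcal U_\varepsilon,d_\infty)$ can be contracted to a point in $(\mathcal U_\varepsilon,d_\infty)$. In particular this space is path connected, and all its homotopy groups vanish.*

**Proof.** Fix $v$ with $J(v)+\Delta<J^*+\varepsilon$. The set $K$ is also $d$-compact. By (3.5) there is a single $\delta$ such that the $d$-compact set

$$K'=\{u\oplus_{\theta,\delta}v:\ u\in K,\ 0\le\theta\le1\}$$

lies in the $d$-open set $\mathcal U_\varepsilon$.

Now replace $\chi^\delta_t$ by $\chi'_t=(1-\kappa)\chi^\delta_t+\kappa t/T$ in the definition of $\oplus$. The control changes only on $\{|\chi^\delta-\theta|\le\kappa\}$. The measure of this set tends to zero with $\kappa$, uniformly in $\theta$. So, for small $\kappa>0$, the new homotopy stays in $\mathcal U_\varepsilon$.

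For each $\omega$, the interval $[0,T]$ splits into at most $T/\delta+2$ intervals on which $\chi'$ increases with slope at least $\kappa/T$. The new homotopy is therefore Lipschitz in $(u,\theta)$ for $d_\infty$. □

## 4. Compound Poisson noise below the threshold

In this section the noise is compound Poisson. Let $\mathcal W$ be the space of Borel functions $[0,T]\to U$, identified when equal a.e., with the metric $\int_0^T\varrho(w_t,w_t')\,dt$. The map $\pi:\mathcal U\to\mathcal W$ is $e^{\lambda T}$-Lipschitz.

For $w\in\mathcal W$ and $p\in\mathcal U$, let $[w,p]$ be the control equal to $w$ on $[0,S]$ and to $p$ afterwards. Define

$$\mathcal J(w)=\inf_{p\in\mathcal U}J([w,p]),\qquad \mathcal W_\varepsilon=\{w:\mathcal J(w)<J^*+\varepsilon\}.$$

Minimizing $\mathcal J$ is a deterministic control problem for (2.1). When the dynamic programming principle holds with value function $V$, its cost takes the usual form [13]

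$$\mathcal J(w)=\int_0^Te^{-\lambda t}\Big[f(t,y_t,w_t)+\int_EV\big(t,y_t+r(t,y_t,w_t,e)\big)\nu(de)\Big]dt+e^{-\lambda T}g(y_T).$$

We shall not need this formula.

**Theorem 4.1.** *Assume (H1). For every $\varepsilon>0$, the map $\pi:\mathcal U_\varepsilon\to\mathcal W_\varepsilon$ is a homotopy equivalence. Every local minimizer $u$ of $J$ satisfies $J(u)=\mathcal J(\pi u)$.*

**Proof.** Put $c=J^*+\varepsilon$. If $\pi u=\pi v$, then $\pi(u\oplus_{\theta,\delta}v)=\pi u$, and Lemma 2.2(iii) shows that $D=0$ in the proof of Lemma 3.3. By (3.7), for such pairs,

$$J(u\oplus_{\theta,\delta}v)=(1-\theta)J(u)+\theta J(v)+o(1), \tag{4.1}$$

locally uniformly in $(u,v)$ and uniformly in $\theta$. Together with (3.6), this proves the assertion on local minimizers.

We next construct a continuous section of $\pi$. The open sets $O_p=\{w:J([w,p])<c\}$, $p\in\mathcal U$, have union $\mathcal W_\varepsilon$. Take a locally finite partition of unity $(\varphi_i)$ on $\mathcal W_\varepsilon$, with $\operatorname{supp}\varphi_i\subset O_{p_i}$. Order the indices totally, and put

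$$I_i(w)=\Big[\sum_{j<i}\varphi_j(w),\ \sum_{j\le i}\varphi_j(w)\Big).$$

Let $s^\delta(w)$ be the control equal to $[w,p_i]$ on the event $\{\zeta^\delta\in I_i(w)\}$. It is predictable, because the choice matters only after $\tau$. It is continuous in $(w,\delta)$, by local finiteness and Lemma 3.2. Lemma 2.2(iii) gives

$$\Phi(s^\delta(w))=\sum_i1_{\{\zeta^\delta\in I_i(w)\}}\Phi([w,p_i]).$$

Hence, by (3.3), as $(w,\delta)\to(w_0,0)$,

$$J(s^\delta(w))\longrightarrow\sum_i\varphi_i(w_0)J([w_0,p_i])<c .$$

Lemma A.1 yields a continuous $\delta(w)$ such that $s(w)=s^{\delta(w)}(w)$ belongs to $\mathcal U_\varepsilon$. Clearly $\pi\circ s$ is the identity.

Finally apply (4.1) with $v=s(\pi u)$. By Lemma A.1 there is a continuous $\delta'(u)>0$ on $\mathcal U_\varepsilon$ such that $u\oplus_{\theta,\delta'(u)}s(\pi u)\in\mathcal U_\varepsilon$ for all $\theta\in[0,1]$. This is a homotopy from the identity to $s\circ\pi$. □

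For controlled jumps, $m$ may be of order $\sqrt\lambda$, and the threshold of Theorem 3.1 is then of order $\lambda^{-1/2}$. It improves under a further assumption.

**(H2)** The data do not depend on $t$ and are differentiable in $x$. The derivatives $b_x,f_x,g_x$ are $M$-Lipschitz in $x$, and $r_x(\cdot,e)$ is $\ell(e)$-Lipschitz in $x$.

**Theorem 4.2.** *Assume (H1) and (H2). There is $C_1$, depending only on $M,T,a$, such that $\mathcal J\le J^*+C_1/\lambda$ on all of $\mathcal W$. Consequently $\mathcal U_\varepsilon$ is contractible for $\varepsilon>C_1/\lambda$, and every local minimizer belongs to $\mathcal U^+_{C_1/\lambda}$.*

**Proof.** Fix $v\in\mathcal U$. Let $F_t(x)$ be the cost of $v$ with horizon $t$ and initial state $x$, so that $F_T(a)=J(v)$. Itô's formula for $g$ gives

$$|F_t(x)-F_T(x)|\le C(1+|x|^2)(T-t). \tag{4.2}$$

The function $F_T$ is $C$-Lipschitz. It is also semiconcave, by the following standard argument. Let $x^\pm$ and $x^0$ start from $x\pm z$ and $x$, and put $Z=x^++x^--2x^0$. Since $\int(\ell^2+\ell^4)\,d\nu\le C$, Kunita's inequality gives $\mathbb E\sup_t|x_t^\pm-x_t^0|^4\le C|z|^4$. For $h=b,f,g$ we have

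$$|h(x^+)+h(x^-)-2h(x^0)|\le M\big(|Z|+|x^+-x^0|^2+|x^--x^0|^2\big),$$

and the same holds for $r$ with $\ell(e)$ in place of $M$. Gronwall's lemma yields $\mathbb E\sup_t|Z_t|^2\le C|z|^4$. Therefore $F_T(x+z)+F_T(x-z)-2F_T(x)\le C|z|^2$. It follows that, for some vector $\beta$ with $|\beta|\le C$,

$$F_T(x)\le J(v)+\beta\cdot(x-a)+C|x-a|^2\quad\text{for all }x. \tag{4.3}$$

Given $w\in\mathcal W$, use $w$ until the first jump. Then restart $v$ from time zero, as a functional of the shifted noise $N(\tau+\cdot)$. Let $x$ be the resulting state. By time homogeneity and the strong Markov property of $N$,

$$\mathcal J(w)\le\mathbb E\Big[\int_0^Sf(x_t,w_t)\,dt+F_{T-S}(x_S)\Big].$$

We have $1+|x_t|\le Ce^{kS}$ for $t\le S$. The stochastic integral in (1.1) has mean zero at time $S$. Hence (2.2) and the Itô isometry give

$$\mathbb E\Big[S\sup_{t\le S}(1+|x_t|^2)\Big]+|\mathbb E(x_S-a)|+\mathbb E|x_S-a|^2\le C/\lambda.$$

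With (4.2) and (4.3), this shows $\mathcal J(w)\le J(v)+C_1/\lambda$. Now take the infimum over $v$.

For $\varepsilon>C_1/\lambda$ we obtain $\mathcal W_\varepsilon=\mathcal W$. This space is contractible: replace $w$ by a fixed constant on $[0,t]$, and let $t$ increase to $T$. Theorem 4.1 completes the proof. □

For separable control spaces, the classification holds up to homeomorphism.

**Corollary 4.3.** *Assume (H1). Suppose that $(U,\varrho)$ is complete and separable and has at least two points. For Ekeland's metric, this means that $U$ is finite or countable, with at least two points. Let $\varepsilon>0$. For rich noise, $\mathcal U_\varepsilon$ is homeomorphic to the separable Hilbert space $\ell_2$. For compound Poisson noise, it is homeomorphic to $\mathcal W_\varepsilon$.*

**Proof.** The measure algebra of $\mathbb P\otimes dt$ on the predictable sets is separable and atomless. It is thus isomorphic to that of Lebesgue measure on $[0,T]$, and $\mathcal U$ is isometric to $\mathcal W$.

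By [15], the measurable functions from an interval into a Polish space with at least two points form a space homeomorphic to $\ell_2$, for convergence in measure. By [16], homotopy equivalent open subsets of $\ell_2$ are homeomorphic. Apply Theorems 3.1 and 4.1. □

## 5. Examples

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. Unless stated otherwise, the noise is compound Poisson with an arbitrary finite Lévy measure.

**Example 5.1 (every homotopy type occurs, at the scale $m/\lambda$).** Let $\lambda\ge\max(1,1/T)$ and $1\le m\le\sqrt\lambda$. Put $t_0=1/\lambda$, $h=m/\lambda$ and $U=\{e_1,\dots,e_n\}$. Consider

$$dx_t=-h\,1_{\{t\le t_0\}}\,u_t\int_E\tilde N(dt,de),\qquad x_0=0,\qquad f=0,\qquad g(x)=h\,G(x/h). \tag{5.1}$$

Here $G$ is smooth, with compact support in $\{\sum_ix_i>1/2\}$. Assumption (H1) holds with $M$ depending only on $G$, and $m$ is the constant of Section 2.

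Let $\Sigma$ be the convex hull of $U$, and let $\Pi(w)=\lambda\int_0^{t_0}w_t\,dt\in\Sigma$. The coordinates of $x_T/h$ sum to $1-N((0,t_0]\times E)$. So the cost vanishes if a jump occurs before $t_0$, and

$$J(u)=e^{-1}h\,G(\Pi(\pi u)).$$

Let $O$ be any nonempty relatively open subset of $\Sigma$. Choose $G\le0$ with $\Sigma\cap\{G<0\}=O$ and $\min_\Sigma G=-1$. For $\varepsilon=m/(e\lambda)$ we get $\mathcal W_\varepsilon=\Pi^{-1}(O)$.

This set is homotopy equivalent to $O$. Indeed, rearrange $w$ on $[t,t_0]$ so that $e_1,\dots,e_n$ are used in this order, and let $t$ decrease from $t_0$ to $0$. Then replace $w$ progressively by $e_1$ on $(t_0,T]$. This deformation is continuous, preserves $\Pi$, and ends at a continuous section of $\Pi$.

By Theorem 4.1, $\mathcal U_\varepsilon$ has the homotopy type of $O$. For suitable $n$ and $O$, this is the type of any prescribed finite polyhedron.

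If instead $G|_\Sigma$ has minimum $-1$ and a local minimum of value $-1/2$, then $J$ has a local minimizer with $J-J^*=m/(2e\lambda)$. The order of $\Delta$ is thus sharp in both (b) and (c) of Theorem 3.1.

**Example 5.2 (the order $1/\lambda$).** Let $U=\{-1,1\}$, $dx_t=u_t\,dt$, $a=0$ and $f=0$. Let $g$ be smooth and compactly supported, with $g(x)=-x^2/2$ on $[-2T,2T]$. Then (H1) and (H2) hold, $m=0$, and the constant controls $\pm1$ are optimal.

Put $t_0=\min(T,1/\lambda)$. The continuous function $u\mapsto\int_0^{t_0}(\pi u)_t\,dt$ takes opposite signs at the two optimal controls. Where it vanishes, we have $|x_T|\le T-t_0$ on $\{\tau>t_0\}$. Hence, for such controls,

$$J(u)-J^*\ge\frac{T^2-(T-t_0)^2}{2e}\ge\frac{Tt_0}{2e}.$$

So $\mathcal U_\varepsilon$ is disconnected for $0<\varepsilon\le Tt_0/(2e)$, and the order in Theorem 4.2 is sharp. Together with Theorem 3.1, this shows that *the sets $\mathcal U_\varepsilon$, $\varepsilon>0$, are connected for all data satisfying (H1) if and only if the noise is rich.*

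Now take the same data with rich noise. An optimal control is almost surely constant in time, and its sign is $\mathcal F_0$-measurable. Thus $\mathcal U_0^+$ consists of two points, and Theorem 3.1(b) does not extend to $\varepsilon=0$.

Still with rich noise, take $a=-T/2$. The control $u\equiv1$ is then a strict local minimizer for $d_\infty$, and it is not optimal. By Corollary 3.5, it is joined to the optimal control by $d_\infty$-continuous paths along which the cost exceeds $J(u)$ by arbitrarily little.

**Example 5.3 (time homogeneity is needed in Theorem 4.2).** Let $\lambda\ge\max(1,2/T)$, $t_0=1/\lambda$ and $h=\lambda^{-1/2}$. Take the state equation of (5.1) with $n=2$, and add a second control $j_t\in\{0,1,2\}$. Let $g=0$ and $f=-1_{\{t>t_0\}}\phi_{j}(x)$, where

$$\phi_0=0,\qquad \phi_1=x_1+\tfrac12x_2-\tfrac34h,\qquad \phi_2=x_2+\tfrac12x_1-\tfrac34h .$$

All the data are affine in $x$, with bounds independent of $\lambda$.

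If a jump occurs before $t_0$, then $\phi_1$ and $\phi_2$ are negative at $x_{t_0}$. Otherwise $\max_j\phi_j(x_{t_0})=\frac h2|\Pi_1-\frac12|$, where $\Pi_1$ is the first coordinate of $\Pi(\pi u)$. Therefore

$$J^*=-\frac{(T-t_0)h}{4e}.$$

This value is attained both with $\Pi_1=0$ and with $\Pi_1=1$, whereas $J\ge0$ when $\Pi_1=1/2$. So the near-optimal set is disconnected for $0<\varepsilon\le T/(8e\sqrt\lambda)$.

## Appendix

**Lemma A.1.** *Let $X$ be a metric space, and let $P(x,\delta)$ be a property of pairs in $X\times(0,T]$. Suppose that each $z\in X$ has an open neighbourhood $O_z$ and a number $\delta_z\in(0,T]$ such that $P$ holds on $O_z\times(0,\delta_z]$. Then there is a continuous $\delta:X\to(0,T]$ such that $P(x,\delta(x))$ holds for all $x$.*

**Proof.** The function

$$\delta(x)=\tfrac12\sup_z\min\{\delta_z,\operatorname{dist}(x,X\setminus O_z)\}$$

is positive and Lipschitz. For each $x$, some $z$ makes the minimum exceed $\delta(x)$. Then $x\in O_z$ and $\delta(x)<\delta_z$. □

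The last lemma is a form of Fejér's lemma.

**Lemma A.2.** *For every $h_0\in L^1(0,\infty)$, as $\delta\to0$ and $h\to h_0$ in $L^1$,*

$$\sup_{0\le\theta\le1}\Big|\int_0^\infty h(t)\big(1_{\{\{t/\delta\}<\theta\}}-\theta\big)\,dt\Big|\longrightarrow0 .$$

**Proof.** The left side is a seminorm in $h$, bounded by $\|h\|_{L^1}$. For the indicator of a bounded interval it is at most $2\delta$. Step functions are dense in $L^1$. □

## References

[1] F. Chighoub, B. Mezerdi, Near optimality conditions in stochastic control of jump diffusion processes, Systems Control Lett. 60 (2011) 907–916.

[2] X.Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, SIAM J. Control Optim. 36 (1998) 929–947.

[3] I. Ekeland, Nonconvex minimization problems, Bull. Amer. Math. Soc. (N.S.) 1 (1979) 443–474.

[4] S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, SIAM J. Control Optim. 32 (1994) 1447–1475.

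[5] X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.

[6] S. Zeng, T.T. Doan, J. Romberg, Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems, Adv. Neural Inf. Process. Syst. 36 (2023).

[7] Y. Tang, Y. Zheng, N. Li, Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control, Math. Program. 202 (2023) 399–444.

[8] M. Zhou, J. Lu, A policy gradient framework for stochastic optimal control problems with global convergence guarantee, arXiv:2302.05816.

[9] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, Studia Math. 76 (1983) 163–174.

[10] A. Bressan, G. Colombo, Extensions and selections of maps with decomposable values, Studia Math. 90 (1988) 69–86.

[11] M.F. Djete, D. Possamaï, X. Tan, McKean–Vlasov optimal control: limit theory and equivalence between different formulations, Math. Oper. Res. 47 (2022) 2891–2930.

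[12] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

[13] M.H.A. Davis, Markov Models and Optimization, Chapman & Hall, London, 1993.

[14] K. Sato, Lévy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.

[15] C. Bessaga, A. Pełczyński, On spaces of measurable functions, Studia Math. 44 (1972) 597–615.

[16] D.W. Henderson, Infinite-dimensional manifolds are open subsets of Hilbert space, Topology 9 (1970) 25–33.
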